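# How deep self-attention works at low temperature: it performs hierarchical clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A single attention layer can be compared with one step of a diffusion. What does a whole stack compute, when each layer recomputes its weights from the tokens it receives? We answer this question at low temperature $\epsilon$, with the number of tokens and the dimension allowed to grow as a power of $1/\epsilon$. For all separated inputs outside a set of volume $e^{-1/\sqrt\epsilon}$, the stack executes an agglomerative clustering algorithm from the first layer to the final collapse. The two closest clusters merge at their barycenter weighted by *squared* cluster sizes, and the logarithm of the depth is the height in the dendrogram. The result covers L2 attention, normalized dot-product attention and the self-attention flow on the sphere. It gives the staircase energy profile for almost every input. It also gives a sharp coarsening law: for data of intrinsic dimension $m$, the number of clusters at depth $t$ has order $(\epsilon\log t)^{-m/2}$. The main tool is a volume expansion inequality, which shows that ties between competing mergers almost never persist.

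**Keywords:** attention mechanism, Transformer, hierarchical clustering, metastability, coarsening

## 1 Introduction

Transformers (Vaswani et al., 2017) repeatedly replace each token by an average of similar tokens. Ruan and Zhang (2024) asked what this operation does and how it relates to classical learning algorithms. They showed that one layer, acting on a dense sample from a manifold, approximates a short step of a drift-diffusion equation. In a deep stack, however, the tokens move and the weights change with them, so a one-layer expansion does not determine the outcome.

The end of this evolution is known. On the sphere, almost every input collapses to one point (Markdahl et al., 2018; Criscitiello et al., 2024; Polyanskiy et al., 2025). The informative representations are the long-lived states with several clusters that come before the collapse. Geshkovski et al. (2025) posed the problem of explaining them.

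Geshkovski et al. (2024) proved that well-separated groups survive for an exponentially long time, and asked what happens afterwards. They obtained a staircase energy profile on the circle, for specially prepared inputs and a modified dynamics in which nearby particles are fused by hand. Bruno et al. (2025b) described the approach of the closest pair in any dimension, for a fixed configuration and up to just before the first collision. Alpay and Alpay (2026) found the lifetime exponent of two clusters and the second merger exponent in a three-body example. Yellin Bergovoy et al. (2026) observed numerically that a two-cluster equation predicts the successive plateaus. The size of the first clustered state has been approached by linearization (Bruno et al., 2025a) and, in one dimension, by counting modes (see Rigollet, 2025). These works do not follow the unmodified dynamics through all mergers for general inputs.

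Without normalization, the layers studied here are Gaussian blurring mean shift (Cheng, 1995). Huguet et al. (2023) showed that iterations of this type can reproduce centroid linkage if the kernel and the bandwidth schedule are chosen for that purpose. We keep the softmax kernel and the temperature fixed, and find that a different linkage rule emerges.

We describe the entire trajectory, in any dimension and for polynomially many tokens. The obstacle is that several pairs can be almost equally close. Their forces may then balance and produce a collective motion unrelated to any linkage rule. Such ties must be controlled after many nonlinear mergers, with no randomness beyond that of the input. We show that the dynamics nearly preserves or expands a suitable volume, and expands it very fast during a tie. Long ties therefore occupy very little volume. The idea is related to Earnshaw's theorem in electrostatics and to the density functions of Rantzer (2001).

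Section 2 introduces the layers and the linkage rule. Section 3 states the main theorem and the staircase profile. Section 4 derives the coarsening law, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 From agglomerative clustering to attention mechanism

### 2.1 Attention layers

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$ or the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, where $d\ge1$. Write $\rho$ for the geodesic distance and $\mathrm{Vol}$ for the uniform probability measure on a power of $\mathcal X$. Put
$$\phi(r)=r^2/2\quad\text{(ball)},\qquad \phi(r)=1-\cos r\quad\text{(sphere)},$$
so that $\phi(\rho(x,y))=|x-y|^2/2$. A layer with temperature $\epsilon$ and residual step $h\in(0,1]$ maps $x\in\mathcal X^N$ to
$$T(x)_i=\Pi\Big(x_i+h\sum_jS_{ij}(x_j-x_i)\Big),\qquad S_{ij}=\frac{e^{-|x_i-x_j|^2/2\epsilon}}{\sum_l e^{-|x_i-x_l|^2/2\epsilon}}.$$
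Here $\Pi$ is the identity for the ball, and $\Pi(x)=x/|x|$ for the sphere. After $L$ layers the *depth* is $t=hL$, and the tokens are denoted by $x_i(t)$. The value $h=0$ stands for the limiting equation
$$\dot x_i=D\Pi(x_i)\sum_jS_{ij}(x_j-x_i).$$

On the ball with $h=1$, this is the propagation step $H^{\rm new}=S_\epsilon H^{\rm old}$ of Ruan and Zhang (2024) for L2 attention. A learned linear metric $|Q(x-y)|$ gives the same iteration for the points $Qx_i$. On the sphere, $S$ is the softmax of $\langle x_i,x_j\rangle/\epsilon$, and $h=0$ is the self-attention flow of Geshkovski et al. (2025).

### 2.2 A linkage rule

Consider two distant groups $A$ and $B$ of coincident tokens, with kernel value $K\ll1$ between them. A token of $A$ gives total weight about $K|B|/|A|$ to $B$, while a token of $B$ gives about $K|A|/|B|$ to $A$. Their speeds are thus in the ratio $|B|^2:|A|^2$.

**Definition 1 (Merge point).** Let blocks $A,B\subset\{1,\dots,N\}$ have centers $z_A,z_B$, not antipodal if $\mathcal X$ is the sphere. Their *merge point* lies on the geodesic from $z_A$ to $z_B$, at the fraction $|B|^2/(|A|^2+|B|^2)$ of its length.

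**Definition 2 (Square-mass linkage).** A *$\delta$-run* on $x\in\mathcal X^N$ is a sequence of states numbered $0,\dots,N-1$. A state is a partition of $\{1,\dots,N\}$ with a center for each block. State $0$ consists of the singletons, with centers $x_i$. Step $j$ produces state $j$ as follows.

1. Choose two blocks whose centers are at a distance $\ell_j$ within $\delta$ of the smallest distance between centers.
2. Replace them by their union, centered at their merge point.
3. Move each center by at most $\delta$.

A $0$-run is called *exact*. The *cut at height $r$* is state $j(r)$, where $j(r)$ is the largest $j\ge0$ such that $\ell_1,\dots,\ell_j\le r$.

## 3 Limit properties of deep attention

### 3.1 Assumptions

Set $P=\epsilon^{-1/50}$ and $\delta=P^{-3}$. We have not optimized the exponents.

- **Assumption 1:** $\epsilon$ is smaller than an absolute constant.
- **Assumption 2:** $2\le N\le P$ and $d\le P$.
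- **Assumption 3:** the input satisfies $\rho(x_i,x_j)\ge1/P$ for $i\ne j$.

No cluster structure is assumed, and no gap between different pairwise distances is required.

### 3.2 The trajectory is a dendrogram

**Theorem 1 (Deep attention performs square-mass linkage).** *Let Assumptions 1 and 2 hold, and let $h\in[0,1]$. There is a set $\mathcal E\subset\mathcal X^N$ with $\mathrm{Vol}(\mathcal E)\le e^{-1/\sqrt\epsilon}$ and the following property. For each input $x\notin\mathcal E$ satisfying Assumption 3, there are a $\delta$-run on $x$ and depths $0=t_0<\dots<t_{N-1}<t_N=\infty$ such that:*

*(a) For $1\le j\le N-1$,*
$$\big|\epsilon\log(t_j-t_{j-1})-\phi(\ell_j)\big|\le\delta.$$

*(b) Let $1\le j\le N$ and $t_{j-1}\le t\le t_j$, and let $z$ be the center of the block of $i$ in state $j-1$. Then $\rho(x_i(t),z)\le\delta$, unless this block is merged at step $j$ and $t-t_{j-1}\ge e^{(\phi(\ell_j)-\delta)/\epsilon}$. In that case $\rho(x_i(t),z')\le\rho(z,z')+\delta$, where $z'$ is the center of the merged block in state $j$.*

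*(c) For $t\ge t_j$, tokens in the same block of state $j$ are within $e^{-1/\epsilon}$ of each other.*

Thus the stack holds each level of the dendrogram for an exponentially long time. The tokens are never fused or perturbed by hand. Since $\mathcal E$ is so small, an exponentially small random perturbation of the input avoids it with high probability.

### 3.3 The staircase profile

For a fixed number of tokens, the limit is the exact algorithm.

**Theorem 2 (Staircase).** *Fix $N\ge2$, $d\ge1$ and $h\in[0,1]$. Almost every input has a unique exact run, and the following holds. Let $s>0$ differ from all $\phi(\ell_j)$, and let $J\ge0$ be the largest index with $\phi(\ell_1),\dots,\phi(\ell_J)<s$. If $\epsilon\to0$ and $\epsilon\log t\to s$, then each $x_i(t)$ converges to the center of its block in state $J$, and*
$$\frac1{N^2}\sum_{i,l}e^{-|x_i(t)-x_l(t)|^2/2\epsilon}\longrightarrow\sum_{A\text{ in state }J}\frac{|A|^2}{N^2}.$$

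On the sphere the left side is the normalized interaction energy. Theorem 2 therefore establishes the staircase sought by Geshkovski et al. (2024) for the unmodified softmax flow, in every dimension and for almost every input. The time scale, the jump locations and the plateau values are explicit.

## 4 From the dendrogram to the coarsening law

A token can take part in many successive mergers, so it is not obvious that it stays near its starting point. The next theorem shows that it does on average, within every cluster. Packing arguments are standard for linkage methods (Ackermann et al., 2010; Bateni et al., 2025). We combine one with an entropy estimate, which avoids any factor depending on the number of mergers in the main term.

**Theorem 3 (Cluster radii).** *In any $\delta$-run, let $A$ be a block of a state $j\le j(r)$, with $r>0$. Then, for an absolute constant $C$,*
$$\frac1{|A|}\sum_{i\in A}\rho(x_i,z_A)\le C\big(r\,d\log(2d)+N\delta\big).$$

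Now fix $d$, $m\ge1$ and a probability measure $\mu$ on $\mathcal X$ with $\mu(B(x,R))\asymp R^m$ for $x\in\operatorname{supp}\mu$ and $0<R\le1$. An example is a density bounded above and below on a compact $m$-dimensional submanifold.

Draw $N$ independent points from $\mu$, and replace each independently by a uniform point of $\mathcal X$ within distance $\exp(-\epsilon^{-1/4})$ of it. This perturbation may be omitted if $\mu$ has a bounded density on $\mathcal X$, as for uniform tokens on the sphere. Define the number of clusters $\mathcal N(t)$ as the largest number of tokens that are pairwise at least $\sqrt\epsilon$ apart at depth $t$.

**Theorem 4 (Coarsening law).** *Let $h\in[0,1]$, $N\to\infty$ and $N\le\epsilon^{-1/150}$. With probability tending to one,*
$$\mathcal N(t)\asymp(\epsilon\log t)^{-m/2},\qquad\frac1N\sum_i\rho\big(x_i(t),x_i(0)\big)\asymp\sqrt{\epsilon\log t},$$
*simultaneously for all depths with $C(\log N/N)^{1/m}\le\sqrt{\epsilon\log t}\le1$. On the same event, the first depth with $\mathcal N(t)=1$ lies between $e^{c/\epsilon}$ and $e^{3/\epsilon}$. All constants depend only on $\mu$ and $d$.*

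Hence the $k$ clusters present at such a depth approximate the data with mean error of order $k^{-1/m}$. This is the best order attainable with $k$ points.

**Example 1 (An exceptional set is necessary).** Take the disc, $h=1$, and a regular polygon with $N=\lfloor P\rfloor$ vertices on the unit circle. It stays regular by symmetry. Each layer multiplies its radius by a factor in $[0,\,1-cN^{-3}e^{-20/(N^2\epsilon)}]$. It therefore shrinks essentially to a point while $\sqrt{\epsilon\log t}<5/N$. By Theorem 3, this input cannot satisfy the conclusion of Theorem 1.

## 5 Conclusion

At low temperature, a stack of attention layers is a hierarchical clustering algorithm. The metric selects the clusters that merge, the softmax denominator produces the squared weights, and the depth selects the scale $\sqrt{\epsilon\log t}$.

The analysis has limitations. The layers share one metric, have identity value matrices and contain no feed-forward blocks. Also, $N$ is at most a small power of $1/\epsilon$, whereas the one-layer expansion of Ruan and Zhang (2024) takes $N\to\infty$ first. The two results thus concern different regimes. We do not prove the coarsening law when many tokens lie within distance $\sqrt\epsilon$ of each other at the start.

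# Appendices

## A Proof of the limit properties

Put $\beta=1/\epsilon=P^{50}$. In this appendix $C$, $c$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $N$, $d$ or $h$. Tuples are measured by $\|w\|_\infty=\max_i|w_i|$, and derivatives by the corresponding operator norm. We assume $h>0$ until the last step of the proof of Theorem 1.

### A.1 Two elementary estimates

**Lemma 1.** *Under Assumptions 1–3, the centers in each state of a $\delta$-run, or of an initial part of one, are at least $1/(4P)$ apart.*

**Proof.** Let $\Delta_j=1/P-3j\delta\ge0.9/P$. We claim that in state $j$ all centers except the newest are $\Delta_j$-separated. In state $0$ all centers are.

Suppose step $j+1$ merges $A$ and $B$. If one of them is the newest block, call it $A$. If neither is, then $\ell_{j+1}\ge\Delta_j$, so all distances are at least $\Delta_j-\delta$. In both cases the centers other than $z_A$ are $(\Delta_j-\delta)$-separated. This gives the claim for $j+1$.

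For the merge point $\zeta$ and any third center $z$,
$$2\rho(\zeta,z)\ge\rho(z_A,z)+\rho(z_B,z)-\ell_{j+1}\ge\Delta_j-2\delta.$$
So the newest center of state $j+1$ is at least $\Delta_j/2-3\delta\ge1/(4P)$ from the others. $\square$

**Lemma 2.** *Let $\alpha(x)=\max_i\sum_jS_{ij}|x_j-x_i|^2$. Then $T$ is well defined and $\|DT(x)\|\le e^{Ch\beta\alpha(x)}$. If $\|x'-x\|_\infty\le\eta\le1/\beta$, then $\alpha(x')\le C(\alpha(x)+\eta^2)$.*

**Proof.** We have $\beta|x_j-x_i|^2/2\le-\log S_{ij}$, and each row of $S$ has entropy at most $\log N$. Hence $\alpha\le2\beta^{-1}\log N$. On the sphere the argument of $\Pi$ has inner product at least $1-h\alpha/2$ with $x_i$. So $\Pi$ is defined there and has derivative at most $1+h\alpha$.

The derivative of $\bar x_i=\sum_jS_{ij}x_j$ in the direction $w$ is
$$\sum_jS_{ij}w_j-\beta\sum_jS_{ij}\langle x_j-x_i,w_j-w_i\rangle(x_j-\bar x_i).$$
By Cauchy–Schwarz its length is at most $(1+2\beta\alpha)\|w\|_\infty$. This proves the bound on $DT$. Finally, passing from $x$ to $x'$ changes each $S_{ij}$ by a bounded factor. $\square$

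### A.2 Volume expansion

Coincident tokens remain coincident. So $T$ induces a map $F$ on configurations $y\in\mathcal X^k$ of $k\ge2$ points with integer masses $M_a\ge1$ of sum $N$. Lemma 2 applies to $F$. For a pair $e=\{a,b\}$ put
$$r_e=\rho(y_a,y_b),\quad K_e=e^{-\beta\phi(r_e)},\quad u_e=M_aM_bK_e,\quad U=\sum_eu_e,\quad p_e=u_e/U.$$
Then
$$F(y)_a=\Pi\bigg(y_a+h\,\frac{\sum_{b\ne a}u_{ab}(y_b-y_a)}{M_a^2+\sum_{b\ne a}u_{ab}}\bigg).\tag{1}$$
Let $\ell(y)=\min_er_e$. Define $r_*$ by $\beta\phi(r_*)=10\log\beta$, so that $P^{-25}\le r_*\le P^{-24}$. The *slow region* is $\Omega=\{\ell\ge r_*\}$. On it, $U\le P^2\beta^{-10}$.

Give $\mathcal X^k$ the Riemannian metric $\|w\|_M^2=\sum_aM_a^2|w_a|^2$. Its volume is a constant multiple of $\mathrm{Vol}$. Let $g_e$ be the gradient of $\phi(r_e)$ in this metric. For $a\in e$, its component at $a$ has length $\phi'(r_e)/M_a^2$ and points away from the other endpoint. Its other components vanish. Set
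$$\bar g=\sum_ep_eg_e,\qquad V=-U\bar g,\qquad \Sigma=\sum_ep_e\|g_e-\bar g\|_M^2=\sum_{e<f}p_ep_f\|g_e-g_f\|_M^2.$$

The component $V_a$ is the tangential part of $M_a^{-2}\sum_bu_{ab}(y_b-y_a)$, and $Du_e=O(\beta u_e)$. Expanding (1) in normal coordinates at $y\in\Omega$ therefore gives $F=\mathrm{id}+hV+R$, where at $y$
$$V=O(U),\quad DV=O(\beta U),\quad R=O(hU^2),\quad DR=O(h\beta U^2).\tag{2}$$
By (1), each point moves by at most $3hU$ in one layer.

**Lemma 3 (Expansion inequality).** *The map $F$ is injective on $\Omega$, and its Jacobian determinant there satisfies*
$$J(y)\ge\frac{U(F(y))}{U(y)}\exp\big(hU(y)(\beta\Sigma(y)-3d)\big).$$

**Proof.** Two points of $\Omega$ with the same image are within $\beta^{-9}$ of each other. Along the geodesic between them $U\le2P^2\beta^{-10}$, so $F-\mathrm{id}$ has derivative less than $1/4$. Hence the two points are equal.

The gradient of $u_e$ is $-\beta u_eg_e$. The divergence of $g_e$ is $d(M_a^{-2}+M_b^{-2})$ on the ball, and this number times $\cos r_e$ on the sphere. In both cases it is at most $2d$. Thus
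$$\operatorname{div}V\ge\beta U\sum_ep_e\|g_e\|_M^2-2dU,\qquad D(\log U)\,V=\beta U\|\bar g\|_M^2.$$
Subtracting gives
$$\operatorname{div}V-D(\log U)\,V\ge U(\beta\Sigma-2d).$$

By (2) and $kd\le P^2$, we have $\log J=h\operatorname{div}V+O(P^2h\beta^2U^2)$. The first two derivatives of $\log U$ are $O(\beta)$ and $O(\beta^2)$, so
$$\log U(F(y))-\log U(y)=hD(\log U)\,V+O(h\beta^2U^2).$$
On $\Omega$ the two error terms together are at most $hU$. $\square$

For an orbit $y^n=F^n(y)$, define its *clock* and its *expansion* by
$$\sigma_n=\sum_{i<n}hU(y^i),\qquad X_n=\sum_{i<n}hU(y^i)\big(\beta\Sigma(y^i)-3d\big).$$

**Lemma 4.** *Let $E,Z\subset\mathcal X^k$ be measurable. To each $y\in E$ assign measurably a set $I(y)$ of positive integers. Suppose that for all $n\in I(y)$,*
$$y^0,\dots,y^{n-1}\in\Omega,\qquad y^n\in Z,\qquad\sigma_n\le\bar\sigma,\qquad X_n\ge X.$$
*Then*
$$\int_E\sum_{n\in I(y)}hU(y^n)\,d\mathrm{Vol}(y)\le\bar\sigma e^{-X}\mathrm{Vol}(Z).$$

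**Proof.** By Lemma 3, $U(y^n)\le e^{-X}U(y)J_n(y)$, where $J_n$ is the Jacobian of $F^n$. Change variables to $z=y^n$ for each $n$. The left side is then at most $e^{-X}$ times the integral over $z\in Z$ of $\sum hU(y)$, summed over the pairs $(y,n)$ with $n\in I(y)$ and $y^n=z$.

By injectivity, any finitely many of these starting points occur at distinct times on the longest of their orbit segments. Their sum is therefore at most the clock of that segment, which is at most $\bar\sigma$. $\square$

### A.3 Ties end quickly

Call $y$ *admissible* if $\ell(y)\ge1/(4P)$. Call it *decided* if its closest pair $e$ satisfies $K_f\le P^{-10}K_e$ for all $f\ne e$. For $k=2$ this is automatic. An admissible $y$ is *regular* in the following cases:

- $k\ge3$, and some $y^n$ with $\sigma_n\le P^{-4}$ is decided;
- $k=2$, and $\phi'(\ell(y))\ge e^{-\beta/2}$.

**Lemma 5.** *The admissible configurations that are not regular have volume at most $e^{-P^{26}}$.*

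**Proof.** For $k=2$ they occur only on the sphere, with the two points within $2e^{-\beta/2}$ of being antipodal. The bound is then clear.

Let $k\ge3$. While $\sigma_n\le P^{-4}$, we have $\ell(y^n)\ge1/(5P)$. On the sphere, two of any three points are within $2\pi/3$ of each other. Hence $\phi'(\ell(y^n))\ge1/(6P)$ in both geometries.

If $y^n$ is undecided, take a closest pair $e$ and a pair $f\ne e$ with $K_f>P^{-10}K_e$. Then $p_e\ge N^{-2}$ and $p_f\ge P^{-10}N^{-2}$. The component at a point of $e\setminus f$ shows that $\|g_e-g_f\|_M^2\ge\phi'(r_e)^2/N^2$. Therefore $\Sigma\ge P^{-18}/36$.

Apply Lemma 4 to the irregular set, with $Z=\mathcal X^k$ and $I(y)=\{n:P^{-4}/2\le\sigma_n\le P^{-4}\}$. For these $n$,
$$X_n\ge\tfrac12P^{-4}\big(P^{32}/36-3P\big)\ge P^{27}.$$
The clock tends to infinity, and its increments in $\Omega$ are at most $P^2\beta^{-10}$. So $\sum_{n\in I(y)}hU(y^n)\ge P^{-4}/3$. The volume is thus at most $3e^{-P^{27}}$. $\square$

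### A.4 One merger

For a pair $e$, an *exit configuration* is one with
$$r_*-6hP^2\beta^{-10}\le r_e<r_*,\qquad r_f\ge P^{-3}/40\quad(f\ne e).\tag{3}$$

**Lemma 6 (Approach).** *Let $y$ be regular, and let $e=\{a,b\}$ be the closest pair at the first decided time. The orbit first leaves $\Omega$ at a finite time $n_1$, and $y^{n_1}$ satisfies (3). Moreover:*

*(i) Up to time $n_1$, we have $r_e\le\ell(y)+O(P^{-4})$. The points outside $e$ and the merge point of $a,b$ stay within $O(P^{-4})$ of their initial positions.*

*(ii) We have $\sigma_{n_1}\le P^3$ if $k\ge3$, and $\sigma_{n_1}\le P^3\beta$ if $k=2$.*

*(iii) No point moves by more than $P^{-4}$ before depth $\exp(\beta(\phi(\ell(y))-5P^{-4}))$. Also, $\beta^{-1}\log(hn_1)=\phi(\ell(y))+O(P^{-4})$.*

**Proof.** Before the first decided time, each point moves by at most $3P^{-4}$. Restart the orbit at that time. Let $r^0\ge1/(5P)$ be the value of $r_e$ then. At each later time write $s=\phi'(r_e)$ and $v=hu_es$. We prove by induction that, as long as $r_e\ge r_*$, the pair $e$ is the closest pair, $r_e\le r^0$, and
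$$\sum_{f\ne e}u_f\le P^{-6}su_e.\tag{4}$$

*One step under the induction hypothesis.* We first note that $U\le P^{-6}s$. If $r_e\le2\pi/3$, this follows from $s\ge r_*/2$. Otherwise $k=2$ and $\mathcal X$ is the sphere, and then $U\le P^2e^{-\beta}$ and $s\ge e^{-\beta/2}$.

Also $U\le2u_e$ by (4), so the remainder in (2) is $O(P^{-6}v)$. Up to errors $O(P^{-6}v)$, the points $a,b$ therefore move towards each other by $v/M_a^2$ and $v/M_b^2$, and the other points stay fixed. This has three consequences.

- The distance $r_e$ decreases by an amount between $v/N^2$ and $3v$.
- Each $r_f-r_e$ with $f\ne e$ increases by at least $v/(2N^2)$, because $f$ contains at most one of $a,b$.
- The merge point moves by $O(P^{-6}v)$. Indeed, the error-free motion fixes it, and it is a Lipschitz function of $y_a,y_b$ for $r_e\le3\pi/4$. For $k=2$ the motion stays on one geodesic, along which the merge point is an affine function, so no restriction on $r_e$ is needed.

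*Propagation of (4).* We may assume $k\ge3$, so that $\phi'(r^0)\ge1/(6P)$. Define $\gamma\in(0,P^{-2})$ by $\beta(\phi(r^0+\gamma)-\phi(r^0))=10\log P$. At the decided time $r_f-r_e\ge\gamma$. If the hypothesis held at all earlier times, the first two consequences give
$$r_f-r_e\ge\gamma+\frac{r^0-r_e}{6P^2}.\tag{5}$$

Suppose $r^0-r_e\le P^{-2}$. On $[r^0-P^{-2},r^0+P^{-2}]$ we have $\phi'=(1+O(1/P))\phi'(r^0)$. Hence (5) gives $K_f\le2P^{-10}K_e$, and $s\ge1/(7P)$. This implies (4).

Suppose instead $r^0-r_e>P^{-2}$. In both geometries $\phi(r_f)-\phi(r_e)\ge\phi(r_f-r_e)$, which is at least $cP^{-8}$ by (5). Thus $K_f\le e^{-cP^{42}}K_e$, and (4) follows from $s\ge r_*/2$. The induction is complete.

*Conclusions.* The sum of all $v$ is at most $\pi N^2$, which gives (i). In one step $hU\le2N^2|\Delta r_e|/s$, and $|\Delta r_e|\le3v\le s/2$. Hence the clock after the decided time is at most
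$$CN^2\int_{r_*/2}^{r^0}\frac{dr}{\phi'(r)}.$$
This is $O(P^2\log\beta)$ for $k\ge3$ and $O(P^2\beta)$ for $k=2$. So $n_1$ is finite and (ii) holds. Condition (3) follows from (5) and the bound $3hU$ on one step.

Now return to the original starting time. As long as no point has moved by more than $P^{-4}$, we have $U\le P^2\exp(-\beta(\phi(\ell(y))-4P^{-4}))$. This gives the first assertion of (iii) and the lower bound on $hn_1$. By (i), $U\ge\exp(-\beta(\phi(\ell(y))+O(P^{-4})))$ up to time $n_1$. Together with (ii), this gives the upper bound. $\square$

Put $n_2=\lceil\beta^{20}/h\rceil$.

**Lemma 7 (Fusion).** *Let $z$ satisfy $r_e\le r_*$ and $r_f\ge2P^{-4}$ for $f\ne e$. During the next $n_2$ layers, each point moves by $O(r_*)$ and $\sum h\alpha=O(r_*^2)$. At the end, $r_e\le e^{-\beta^9}$.*

**Proof.** Let $F_0$ be the map (1) with $u_f$ replaced by $0$ for $f\ne e$. Where all these $r_f$ are at least $P^{-4}$,
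$$F-F_0=O(he^{-\sqrt\beta})\quad\text{in }C^1.\tag{6}$$
Under $F_0$, the points $a,b$ move towards each other by a total of $h\omega r_e(1+O(r_e^2))$, where
$$\omega=\frac{M_bK_e}{M_a+M_bK_e}+\frac{M_aK_e}{M_b+M_aK_e}\in[\beta^{-10}/2,\,1].$$
The difference of the $a$ and $b$ components of $F-F_0$ vanishes when $y_a=y_b$. By (6) it is $O(he^{-\sqrt\beta}r_e)$. So $F$ multiplies $r_e$ by at most $1-h\omega/3$.

It follows that $\sum h\omega r_e\le3r_*$, which bounds the motion and keeps the orbit in the region where (6) holds. Since $\alpha\le\omega r_e^2+O(e^{-\sqrt\beta})$, the bound on $\sum h\alpha$ follows too. The final distance is at most $e^{-\beta^{10}/6}$. $\square$

Let $\Gamma(z)\in\mathcal X^{k-1}$ be obtained from $F^{n_2}(z)$ by deleting $b$ and giving its mass to $a$. For regular $y$, define the *stage map* $G(y)=\Gamma(y^{n_1})$. The next lemma shows that a merger cannot concentrate volume too strongly.

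**Lemma 8.** *Let $k\ge3$, fix $e$, and let $B\subset\mathcal X^{k-1}$ be measurable. The regular configurations that select $e$ and satisfy $G(y)\in B$ have volume at most $e^{P^5}\mathrm{Vol}(B)$.*

**Proof.** We first bound the volume of the set $Z$ of exit configurations with $\Gamma(z)\in B$.

On the ball, let $o=0$ and let $R_x$ be translation by $x$. On the sphere, treat separately two closed hemispheres for $z_a$. Let $o$ be the pole of the hemisphere, and let $R_x$ be the rotation in the plane of $o,x$ that takes $o$ to $x$. Its derivative in $x$ is $O(1)$ on the hemisphere. Use the coordinates
$$\hat z=(z_i)_{i\ne b},\qquad q=R_{z_a}^{-1}z_b.$$
The volume is a product measure in these coordinates. By (3), $q$ lies in a shell around $o$ of normalized volume at most $6dhP^2\beta^{-10}$.

Fix $q$, and vary $\hat z$ with velocity $\hat w$ at a configuration covered by Lemma 7. The velocity of $z$ has the form $\xi(z)$, where $\xi(y)=(\xi_i(y_i))_i$. Here each $\xi_i$ is an infinitesimal translation or rotation of size $O(\|\hat w\|_\infty)$, and $\xi_a=\xi_b$. The map $F_0$ commutes with these motions. By (6),
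$$DF(y)\,\xi(y)=\xi(F(y))+O\big(he^{-\sqrt\beta}\|\hat w\|_\infty\big).$$
By Lemmas 2 and 7, any product of consecutive derivatives of $F$ during the $n_2$ layers has norm at most $e^{C\beta r_*^2}\le\beta^{C}$. Summing the errors gives
$$DF^{n_2}(z)\,\xi(z)=\xi(F^{n_2}z)+O\big(\beta^Ce^{-\sqrt\beta}\|\hat w\|_\infty\big)=\xi(z)+O(r_*\|\hat w\|_\infty).$$

So, for fixed $q$, the map $\Gamma(z)-\hat z$ and its derivative are both $O(r_*)$. For two exit configurations with the same $q$, it follows that
$$\|\Gamma(z)-\Gamma(z')\|_\infty\ge\tfrac12\|\hat z-\hat z'\|_\infty.$$
Indeed, if $\|\hat z-\hat z'\|_\infty\le P^{-4}$, we integrate the derivative along the geodesic between them, on which Lemma 7 applies. Otherwise we use the bound on the map itself.

On each slice of $Z$, the inverse of $\Gamma$ is thus $2\sqrt N$-Lipschitz for the Euclidean norm. The slice has volume at most $(2\sqrt N)^{Nd}\mathrm{Vol}(B)$. Integrating over $q$ yields
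$$\mathrm{Vol}(Z)\le h\beta^{-10}e^{P^3}\mathrm{Vol}(B).$$

Apply Lemma 4 with $I(y)=\{n_1\}$, $\bar\sigma=P^3$ and $X=-3P^4$. Since $U(y^{n_1})\ge\beta^{-10}$, the required volume is at most $P^3e^{3P^4+P^3}\mathrm{Vol}(B)$. $\square$

### A.5 Proof of Theorem 1

*The run.* Start with $y_{(0)}=x$ and unit masses. Set $y_{(j)}=G(y_{(j-1)})$ as long as $y_{(j-1)}$ is regular. By Lemmas 6(i) and 7, each stage is a step of a $\delta$-run, since all errors are $O(P^{-4})$. By Lemma 1, each new configuration with at least two points is admissible.

*The exceptional set.* Let $\mathcal E$ consist of the inputs satisfying Assumption 3 for which some $y_{(j)}$ with $j\le N-2$ is not regular. There are at most $N^{2N}$ sequences of selected pairs of each length. Lemma 5 and repeated use of Lemma 8 give
$$\mathrm{Vol}(\mathcal E)\le N\cdot N^{2N}e^{NP^5}e^{-P^{26}}\le e^{-P^{25}}=e^{-1/\sqrt\epsilon}.$$

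*Comparison with the true tokens.* Let $x\notin\mathcal E$, and let $t_j-t_{j-1}=h(n_1+n_2)$ be the duration of stage $j$. Lemma 6(iii) gives (a). In particular $t_{N-1}\le e^{3\beta}$.

Joining the stages and repeating each point according to its mass gives a trajectory $\tilde x(t)\in\mathcal X^N$. It follows $T$ exactly, except for $N-1$ jumps of size at most $e^{-\beta^9}$. We have $\alpha\le4U$, so Lemmas 6(ii) and 7 give $\sum h\alpha(\tilde x)\le\beta^2$.

Let $\eta(t)=\max_i\rho(x_i(t),\tilde x_i(t))$. While $\eta\le e^{-\beta^8}$, Lemma 2 shows that a layer multiplies $\eta$ by at most
$$\exp\big(Ch\beta(\alpha(\tilde x)+e^{-2\beta^8})\big).$$
The product of all these factors up to depth $t_{N-1}$ is at most $e^{C\beta^3}$. By induction,
$$\eta(t)\le Ne^{-\beta^9+C\beta^3}\le e^{-\beta^8}\qquad(t\le t_{N-1}).$$
After depth $t_{N-1}$, all tokens stay in the ball of radius $e^{-\beta^8}$ around the last center, because averaging and normalization preserve this ball. This proves (c), and (b) for $j=N$.

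The first assertion of (b) for $j<N$ follows from Lemmas 6(i), 6(iii) and 7. For the second, note that the distance from a merging point to the current merge point is a fixed fraction of $r_e$. During the stage, $r_e$ exceeds its initial value by at most $O(P^{-4})$, and the merge point stays within $O(P^{-4})$ of $z'$.

*The case $h=0$.* Write $\mathcal E_h$ for the set just constructed, and put $\mathcal E_0=\liminf_n\mathcal E_{1/n}$. Fatou's lemma gives the same volume bound. If $x\notin\mathcal E_0$, the conclusions hold along a sequence $h\to0$.

Pass to a subsequence along which the partitions are constant and the centers and the finite depths $t_j$ converge. The merged centers stay uniformly away from antipodal position, so the limit is a $\delta$-run. The layers are a consistent one-step scheme for the differential equation, and converge to it uniformly on bounded intervals of depth. Hence (a)–(c) pass to the limit. $\square$

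### A.6 Proof of Theorem 2

The merge point commutes with translations on the ball and with rotations on the sphere. So merging a given pair is a submersion wherever it is defined, and preimages of null sets are null. There are finitely many merge orders. Hence, for almost every input, the exact run has a unique closest pair at each step, at positive distance and not antipodal.

Fix such an input. By induction on $j$, the configuration $y_{(j)}$ converges to state $j$ of the exact run as $\epsilon\to0$, uniformly in $h>0$. Indeed, for small $\epsilon$ it is then already decided and regular, and it selects the same pair as the exact run. So for small $\epsilon$ the input lies in no $\mathcal E_h$, including $\mathcal E_0$, and its $\delta$-run converges to the exact run.

By Theorem 1(a), we eventually have $t>t_J$. If $J<N-1$, we also have $t<e^{(\phi(\ell_{J+1})-\delta)/\epsilon}\le t_{J+1}-t_J$, with $\ell_{J+1}$ taken from the $\delta$-run. Theorem 1(b) gives the convergence of the tokens. Kernel values within a block tend to $1$ by Theorem 1(c), and those between different blocks tend to $0$. $\square$

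## B Proof of the coarsening law

### B.1 Proof of Theorem 3

Choose $i$ uniformly from $A$. At each step up to $j$ that merges the block of $i$, record the distance from its old center to the merge point. Let $D$ be the expected sum of these distances. If $z_q(i)$ is the center of the block of $i$ in state $q\le j$, then
$$\mathbb E\,\rho(z_q(i),z_A)\le D+N\delta.\tag{7}$$
It suffices to bound $D$.

Let $H_q$ be the entropy of the block of $i$ in state $q$. Thus $H_0\le\log N$ and $H_j=0$. Suppose step $q$ merges $A',A''\subset A$. Put $w=|A'\cup A''|/|A|$ and $p=|A'|/|A'\cup A''|$. The contribution of this step to $D$ is
$$w\ell_q\frac{p(1-p)}{p^2+(1-p)^2}\le2w\ell_q\,p(1-p)\le w\ell_q\Big(p\log\frac1p+(1-p)\log\frac1{1-p}\Big).$$
The last expression equals $\ell_q(H_{q-1}-H_q)$. Since every $\ell_q\le r$,
$$D\le\int_0^r\sum_{q\le j:\ \ell_q>s}(H_{q-1}-H_q)\,ds\le\int_0^rH_{\min(j(s),\,j)}\,ds.\tag{8}$$

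Let $2\delta<s\le r$ and $j(s)<j$. The centers of state $j(s)$ are $s/2$-separated. By volume comparison, at most $(1+4R/s)^d$ of them lie within distance $R$ of $z_A$. Summing over these centers,
$$\sum_ze^{-\rho(z,z_A)/2r}\le\sum_{n\ge0}e^{-n}\big(9r(n+1)/s\big)^d\le(Cdr/s)^d.$$
The Gibbs inequality $H(Y)\le\mathbb Ef(Y)+\log\sum_ye^{-f(y)}$ and (7) now give
$$H_{j(s)}\le\frac{D+N\delta}{2r}+d\log\frac{Cdr}s.$$
For $s\le2\delta$ use the bound $\log N$. Substituting in (8),
$$D\le2\delta\log N+\tfrac12(D+N\delta)+Cr\,d\log(2d).$$
Rearranging and taking $q=0$ in (7) proves the theorem. $\square$

### B.2 Proof of Theorem 4

Constants now depend on $\mu$ and $d$. Put $R_0=(\log N/N)^{1/m}$. The following three events have probability tending to one.

1. Assumption 3 holds. Its failure probability is $O(N^2P^{-m})$, and $N\le P^{1/3}$.
2. The input avoids $\mathcal E$. Its joint density is at most $\exp(CN\epsilon^{-1/4})$, whereas $\mathrm{Vol}(\mathcal E)\le\exp(-\epsilon^{-1/2})$.
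3. Every ball of radius $R\ge R_0$ contains at most $CNR^m$ inputs. To see this, take a maximal $R_0$-separated subset of $\operatorname{supp}\mu$. By the Chernoff bound, each ball of radius $2R_0$ around one of its points contains $O(\log N)$ inputs. A ball of radius $R$ meets $O((R/R_0)^m)$ of these balls.

We work on their intersection. Let $r=\sqrt{\epsilon\log t}$ be in the stated range, let $t\in[t_q,t_{q+1})$, and let $k=N-q$ be the number of blocks in state $q$. Note that $N\delta=o(r)$ and $\delta+\epsilon\log N=o(r^2)$. Since $\ell^2/5\le\phi(\ell)\le\ell^2/2$, Theorem 1(a) gives
$$j(r)\le q\le j(3r).$$
By Theorem 3, each block of each state up to $q$ has mean radius at most $Cr$. In particular, its center is within $Cr$ of $\operatorname{supp}\mu$.

*Number of clusters.* At least half of the inputs of each block lie in a ball of radius $Cr$. So each block has at most $CNr^m$ elements, and $k\ge cr^{-m}$.

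For $r\le R\le\pi$, an $R/2$-separated set within $Cr$ of $\operatorname{supp}\mu$ has at most $CR^{-m}$ points. This is because the support can be covered by $CR^{-m}$ balls of radius $R$, and $d$ is fixed. Applying the bound with $R=r$ to state $j(r)$ gives $k\le Cr^{-m}$. By Lemma 1 and Theorem 1(b),(c),
$$\max(1,k-2)\le\mathcal N(t)\le k.\tag{9}$$
Hence $\mathcal N(t)\asymp r^{-m}$.

*Displacement.* Suppose $q<N-1$ and $\ell_{q+1}>r$. The same packing bound, applied to state $q$ with $R=\ell_{q+1}$, gives $cr^{-m}\le k\le C\ell_{q+1}^{-m}$. So $\ell_{q+1}\le Cr$ whenever $q<N-1$. By Theorem 1(b), every token is within $Cr$ of its center in state $q$. Theorem 3 then bounds the mean displacement by $Cr$.

Conversely, at depth $t$ all tokens lie within $e^{-1/\epsilon}$ of $k\le Cr^{-m}$ points. Choose a small constant $\kappa$, and then choose the constant in the range of $r$ so that $\kappa r\ge R_0$. The balls of radius $\kappa r$ around these points contain at most $C\kappa^mN\le N/2$ inputs. So the mean displacement is at least $cr$.

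*Collapse.* Take $r$ to be a sufficiently small constant. Then $k\ge4$ at that depth and at all earlier ones. Inequality (9) holds at every depth, so $\mathcal N\ge2$ up to depth $e^{c/\epsilon}$. Finally, $\mathcal N=1$ from depth $t_{N-1}\le e^{3/\epsilon}$ onwards. $\square$
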